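# HOW MANY PAIRS OF STATES COEXIST IN A GAUSSIAN HOPFIELD MODEL WITH $N^\gamma$ PATTERNS?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Hopfield model with $N$ Ising spins and a number of Gaussian patterns of order $N^\gamma$, $0<\gamma<1$, in zero field and at inverse temperature $\beta>1$. For a fixed realization of the patterns, we ask how many macroscopically distinct pairs of states can share the mass of the Gibbs measure in arbitrarily large volumes. Almost surely, the answer is $\lfloor (3-\gamma)/(1-\gamma)\rfloor$. In a given volume, $k$ pairs coexist with probability of order $N^{-(1-\gamma)(k-1)/2}$. On this scale we also compute the joint law of the overlaps of one replica with the others.

## 1. Introduction: counting pairs of states

In the chaotic pairs picture of Newman and Stein [NS], the Gibbs measure of a large disordered system is close to a symmetric mixture of two pure states, and the pair depends on the volume. Bovier, van Enter and Niederhauser [BEN] established this for the Hopfield model with two Gaussian patterns, where a continuum of pairs is available. They suggested the case of a growing number of patterns for further study. A Potts version was treated in [ES].

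These are statements about typical volumes. As sites are added to a fixed sample, the dominant pair keeps being replaced, and there may be exceptional volumes in which several pairs have comparable weight. This paper asks how many pairs can be present at once, and how that number depends on the number of patterns.

Exceptional mixtures are known in mean-field random field models [Ku, KK1, KK2], where the volume dependence is driven by a random walk of fixed dimension. For the planar Ising model with random boundary conditions, [ENS] excludes mixtures along sparse sequences of volumes, and notes that the full sequence would require a lower bound on their probability. For the Hopfield model with a number of patterns proportional to $N$, the free energy has recently been determined [CCM, ABCHIM]. Free energies per site do not decide our question, which concerns differences of order one between total free energies. We know of no earlier result on it.

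Let $\xi_i^\mu$, $i,\mu\in\mathbb N$, be i.i.d. standard Gaussian variables. Throughout the paper we assume that
$$\beta>1,\qquad c_0^{-1}N^\gamma\le M=M(N)\le c_0N^\gamma\quad\text{for some }\gamma\in(0,1),\ c_0\ge 1, \tag{1.1}$$
and we put $\varepsilon=\varepsilon_N=\sqrt{M/N}$. In volume $N$ we write $\xi_i=(\xi_i^1,\dots,\xi_i^M)$. The overlap parameters and the Gibbs measure on $\{-1,1\}^N$ are
$$m_N(\sigma)=\frac1N\sum_{i=1}^N\xi_i\sigma_i,\qquad \mu_N(\sigma)\propto\exp\Big(\frac{\beta N}{2}|m_N(\sigma)|^2\Big).$$
Let $\mathcal Q_N$ be the law of $m_N$ under $\mu_N$. Let $r^*$ be the positive solution of $r^*=\mathbb E[g\tanh(\beta r^*g)]$, where $g$ is standard Gaussian, and set $r=\beta r^*$.

Denote by $\mathcal M_k$ the set of mixtures of at most $k$ pairs, that is, of probability measures
$$\sum_{j=1}^k w_j\,\tfrac12(\delta_{m_j}+\delta_{-m_j}),\qquad m_j\in\mathbb R^M,\quad |m_j|=r^*.$$
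We use the transport distance $\operatorname{dist}(\mathcal Q,\mathcal Q')=\inf \mathbb E\min(1,|X-X'|)$, where the infimum is over couplings.

**Theorem 1:** *Assume (1.1) and let*
$$K=\Big\lfloor\frac{3-\gamma}{1-\gamma}\Big\rfloor .$$
*There is $\delta>0$ such that, almost surely:*

*(i) $\operatorname{dist}(\mathcal Q_N,\mathcal M_K)\to0$ as $N\to\infty$;*

*(ii) for each $2\le k\le K$, there is a random sequence of volumes along which $\operatorname{dist}(\mathcal Q_N,\mathcal M_k)\to0$ and $\operatorname{dist}(\mathcal Q_N,\mathcal M_{k-1})\ge\delta$.*

Thus the maximal number of pairs is three for $\gamma<1/3$, four for $1/3\le\gamma<1/2$, five for $1/2\le\gamma<3/5$, and so on. It does not depend on $\beta>1$. The thresholds come from the following estimate.

**Theorem 2:** *Assume (1.1). For every $k\ge2$ and every sufficiently small $\delta>0$, there are $c,C>0$ such that for large $N$*
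$$c\,\varepsilon^{k-1}\le\mathbb P\big[\operatorname{dist}(\mathcal Q_N,\mathcal M_{k-1})>\delta\big]\le C\varepsilon^{k-1}.$$

The lower bound rests on an exact asymptotic formula. For standard Gaussians $g,g'$ with correlation $q$, define
$$W(q)=r^4\,\mathbb E\big[\operatorname{sech}^2(rg)\operatorname{sech}^2(rg')\big],\qquad \phi=W^{-1/2},\qquad \varrho=-\phi''. \tag{1.2}$$
Let $\Delta_k$ be the set of $(q_2,\dots,q_k)\in[0,1)^{k-1}$ with distinct coordinates.

**Theorem 3:** *Assume (1.1). The function $\varrho$ is continuous and strictly positive on $[0,1]$. Let $k\ge2$, and put $q_l=|m_N(\sigma^1)\cdot m_N(\sigma^l)|/r^{*2}$. For every continuous function $F$ with compact support in $\Delta_k$, extended by zero,*
$$\lim_{N\to\infty}\varepsilon^{-(k-1)}\,\mathbb E\,\mu_N^{\otimes k}\big(F(q_2,\dots,q_k)\big)=\frac1{(k-1)!}\int_{\Delta_k} F\,\prod_{l=2}^k\varrho(q_l)\,dq_l .$$

The picture behind these results is as follows. The disorder breaks the rotation symmetry through a field on the sphere which resembles a spherical spin glass in dimension $M$ at temperature $\varepsilon$. Its low-lying states have free energies about $1/\varepsilon$ apart, so a $k$-fold tie has probability of order $\varepsilon^{k-1}$. The number $K$ is the largest $k$ for which $\sum_N\varepsilon_N^{k-1}$ diverges.

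Divergence alone is not enough, because neighbouring volumes are strongly dependent. We prove replica identities of the type introduced in [AC, GG], with two additional features. Their errors are small relative to the probability of a rare event, and a rough version survives conditioning on an earlier volume.

Section 2 contains the concentration estimates. Section 3 determines the energies of a typical replica from the ground state formula for spherical spin glasses. Section 4 establishes the identities and Theorems 2 and 3, and Section 5 proves Theorem 1.

**Remark:** Pairs are counted at macroscopic resolution: states whose overlap parameters are at distance $o(1)$ are not distinguished. We make no claim for bounded $M$ or for $M$ proportional to $N$.

## 2. Concentration

Constants $c,C$ may depend on the parameters in (1.1) and on other fixed quantities, but not on $N$, which is always large. Write $\ell=\ln\cosh$ and $\psi(x)=\ell(rx)$.

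We use the Hubbard–Stratonovich variable
$$z=\beta m_N(\sigma)+\sqrt{\beta/N}\,\zeta,$$
where $\sigma$ has law $\mu_N$ and $\zeta$ is an independent standard Gaussian vector in $\mathbb R^M$. Its density is proportional to $e^{L_N(z)}$, where
$$L_N(z)=\sum_{i=1}^N\ell(\xi_i\cdot z)-\frac{N|z|^2}{2\beta}.$$
Given $z$, the spins are independent with means $\tanh(\xi_i\cdot z)$.

The bracket $\langle\cdot\rangle$ averages over independent replicas $(\sigma^l,z^l)$ at fixed disorder. We write
$$\hat y=y/|y|,\qquad u^l=\hat z^l,\qquad R_{ll'}=u^l\cdot u^{l'},\qquad \mathrm d(u,u')=\min_\pm|u\pm u'|.$$
An event holds *with overwhelming probability* (w.o.p.) if its complement has $\mathbb E\langle\cdot\rangle$-probability $O(N^{-A})$ for every $A$. The statement "$X=o(\varepsilon)$ w.o.p." means that $|X|\le\delta\varepsilon$ w.o.p. for every fixed $\delta>0$.

The first lemma compares empirical and Gaussian processes. The method is Lindeberg's, in the form used in [Ch]; see [CCK] for general results of this kind.

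Fix $a$ and $j$. Let $f\in C^1(\mathbb R^j)$, possibly depending on $N$, satisfy
$$|f(x)|+|\nabla f(x)|\le a(1+|x|)^a,\qquad \sup|\nabla f|\le(\ln N)^a. \tag{2.1}$$
Let $\Theta$ be a compact subset of the ball of radius $a$ in $(\mathbb R^M)^j$. For $\theta\in\Theta$, put $f_\theta(x)=f(x\cdot\theta_1,\dots,x\cdot\theta_j)$ and
$$\Xi_f(\theta)=\frac1N\sum_{i=1}^N\big(f_\theta(\xi_i)-\mathbb Ef_\theta(\xi_1)\big).$$
Let $G_f$ be the centred Gaussian process with the same covariance as $\theta\mapsto f_\theta(\xi_1)$.

**Lemma 2.1:** *W.o.p.,*
$$\sup_\Theta\Xi_f=N^{-1/2}\,\mathbb E\sup_\Theta G_f+o(\varepsilon). \tag{2.2}$$
*Moreover, for each fixed $\delta\in(0,1)$, w.o.p.*
$$\sup_\Theta|\Xi_f|\le C\varepsilon,\qquad \sup_{|\theta-\theta'|\le\delta}|\Xi_f(\theta)-\Xi_f(\theta')|\le C\varepsilon\sqrt\delta, \tag{2.3}$$
*with $C$ independent of $\delta$. The constants and error bounds depend on $f$ and $\Theta$ only through $a$ and $j$.*

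**Proof:** By (2.1), $\|f_\theta-f_{\theta'}\|_{L^2}\le C|\theta-\theta'|$. The $s$-covering number of $\Theta$ is at most $(C/s)^{jM}$. Dudley's bound [LT, Ch. 11] therefore gives
$$\mathbb E\sup_\Theta G_f\le C\sqrt M,\qquad \mathbb E\sup_{|\theta-\theta'|\le s}|G_f(\theta)-G_f(\theta')|\le C\sqrt{Ms}\quad(0<s<1). \tag{2.4}$$
So (2.3) follows from (2.2), applied to $\pm f$ and to the function $f(x)-f(x')$ of $2j$ variables.

To prove (2.2), put $\Lambda=(\ln N)^a$ and let $\xi$ be the $N\times M$ disorder matrix. The variable $N\sup\Xi_f$ is a $C\Lambda\sqrt N$-Lipschitz function of $\xi$. By Gaussian concentration, it is w.o.p. within $\Lambda\sqrt N\ln N=o(N\varepsilon)$ of its mean. It remains to compare means.

Choose a $1/N$-net $\Theta'\subset\Theta$ with $\ln|\Theta'|\le CM\ln N$. Restricting to $\Theta'$ changes both $\mathbb E\sup\Xi_f$ and $N^{-1/2}\mathbb E\sup G_f$ by $o(\varepsilon)$. For $G_f$ this follows from (2.4). For $\Xi_f$ it follows because its Lipschitz constant in $\theta$ is at most $C\Lambda(1+\|\xi\|/\sqrt N)$, where $\|\xi\|$ is the operator norm.

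Put $\lambda=\varepsilon\ln^2N$ and
$$\Psi(S)=\lambda^{-1}\ln\sum_{\theta\in\Theta'}e^{\lambda S(\theta)}.$$
Then $|\Psi(S)-\max S|\le CN\varepsilon/\ln N$. In $\Psi(N\Xi_f)$, replace the $N$ centred summands one at a time by independent copies of $G_f$.

At each step, expand $s\mapsto\Psi(S_0+sY)$ on $[0,1]$, where $Y$ is either of the two summands and $S_0$ is the sum of the others. The expected terms of order at most two agree. Let $[\cdot]$ denote the average over $\Theta'$ with weights proportional to $e^{\lambda S_0}$. By Jensen's inequality, the third derivative is bounded by
$$8\lambda^2\,\big[|Y|^3e^{\lambda|Y|}\big]\,e^{\lambda[|Y|]}.$$
Each $Y(\theta)$ is independent of $S_0$ and sub-Gaussian with constant $C\Lambda$, and $\lambda\Lambda\to0$. By the Cauchy–Schwarz and Jensen inequalities, this bound has mean at most $C\lambda^2\Lambda^3$. The total error is $CN\lambda^2\Lambda^3=CM\Lambda^3\ln^4N=o(N\varepsilon)$. ◊

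Next we locate the replicas.

**Lemma 2.2:** *For each fixed $\delta\in(0,1)$, the following hold w.o.p., with $C$ independent of $\delta$.*

*(i) $\big||z^1|-r\big|+|m_N(\sigma^1)-r^*u^1|\le C\varepsilon$.*

*(ii) If $\mathrm d(u^1,u^2)\le\delta$, then $\big||z^1|-|z^2|\big|\le C\varepsilon\sqrt\delta$.*

*(iii) $\Xi_\psi(u^1)\ge\sup_{|w|=1}\Xi_\psi(w)-o(\varepsilon)$.*

**Proof:** Put $\Phi(s)=\mathbb E\ell(sg)-s^2/(2\beta)$, so that $L_N(y)=N\Phi(|y|)+N\Xi_\ell(y)$. We have
$$\Phi'(s)=s\big(\mathbb E\operatorname{sech}^2(sg)-1/\beta\big).$$
The bracket has negative derivative for $s>0$ and vanishes at $r$. Hence $r$ is the unique maximum point of $\Phi$ on $[0,\infty)$, and $\Phi''(r)<0$.

W.o.p., $\|\xi\|\le2\sqrt N$ and $|\zeta|\le2\sqrt M$. Then $|m_N|\le2$ and $|z|\le r_0:=2\beta+1$, and $L_N$ is $CN$-Lipschitz on the ball of radius $r_0+1$. Note that $r<r_0$. Compare the ball of radius $r_0$ with a ball of radius $1/N$ around a maximizer of $L_N$ in it. This shows that
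$$L_N(z)\ge\max_{|y|\le r_0}L_N(y)-3M\ln N, \tag{2.5}$$
apart from a further Gibbs probability of at most $C(r_0N)^MN^{-3M}$. By (2.3), w.o.p. $\Phi(|z|)\ge\Phi(r)-C\varepsilon$, and so $|z|=r+o(1)$.

To sharpen this, write
$$z\cdot\nabla L_N(z)=\sum_i(\xi_i\cdot z)\big(\tanh(\xi_i\cdot z)-\sigma_i\big)-\sqrt{\beta N}\,m_N\cdot\zeta-|\zeta|^2 .$$
The sum is $O(\sqrt N\ln N)$ w.o.p., by Hoeffding's inequality given $\xi$ and $z$. The second term obeys the same bound, by the Gaussian tail given $\xi$ and $\sigma$. The third is $O(M)$. Thus, with $f(x)=x\tanh x$, w.o.p.
$$|z|\,\Phi'(|z|)=-\Xi_f(z)+o(\varepsilon).$$
The function $s\Phi'(s)$ has a simple zero at $r$, and $\Xi_f$ is even. The two bounds in (2.3) now give (i) and (ii).

Finally, (2.5) and $\Phi(|z|)\le\Phi(r)$ imply
$$\Xi_\ell(z)\ge\sup_{|w|=1}\Xi_\psi(w)-3\varepsilon^2\ln N.$$
By (i) and (2.3), $\Xi_\ell(z)=\Xi_\ell(r\hat z)+o(\varepsilon)=\Xi_\psi(\hat z)+o(\varepsilon)$. This proves (iii). ◊

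We shall count pairs by means of
$$V_k=\prod_{1\le l<l'\le k}(1-R_{ll'}^2),\qquad D_k=D_k(N)=\langle V_k\rangle,\qquad D_1=1 .$$

**Lemma 2.3:** *For $k\ge2$, w.o.p.*
$$cD_k-C\varepsilon\le\operatorname{dist}(\mathcal Q_N,\mathcal M_{k-1})\le CD_k^{1/(2k^2)}+C\varepsilon .$$

**Proof:** Let $\hat{\mathcal Q}$ be the law of $r^*u^1$ at fixed disorder. By Lemma 2.2(i) and Markov's inequality, $\operatorname{dist}(\mathcal Q_N,\hat{\mathcal Q})\le C\varepsilon$ w.o.p. The function $V_k$ is bounded and Lipschitz, and it vanishes on samples from any measure in $\mathcal M_{k-1}$. This gives the lower bound.

For the upper bound, choose $j<k$ with $D_{j+1}\le D_k^{1/(k-1)}D_j$. Since
$$V_{j+1}=V_j\prod_{l\le j}(1-R_{l,j+1}^2),$$
there are unit vectors $w_1,\dots,w_j$ with
$$\Big\langle\prod_{l\le j}\big(1-(u^1\cdot w_l)^2\big)\Big\rangle\le D_k^{1/(k-1)}.$$
Now $1-(u\cdot w)^2\ge\frac12\mathrm d(u,w)^2$. Move $r^*u^1$ to the nearest of the points $\pm r^*w_l$. As $\hat{\mathcal Q}$ is symmetric, the result is in $\mathcal M_j$. By Jensen's inequality, the cost is at most $CD_k^{1/(2j(k-1))}$. ◊

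## 3. Extrema of the limiting Gaussian process

Let $\mathrm{He}_p$ be the monic Hermite polynomials, and put
$$b_p(s)=\mathbb E[\ell(sg)\mathrm{He}_p(g)],\qquad b_p=b_p(r).$$
For an even function $f$, the process $G_f$ on the unit sphere has covariance $c_f(w\cdot w')$, where
$$c_f(q)=\sum_{p\ge2}\frac{\mathbb E[f(g)\mathrm{He}_p(g)]^2}{p!}\,q^p .$$
Only even $p$ contribute. Gaussian integration by parts gives $c_\psi''=W$. All derivatives of $\psi$ of positive order are bounded, so $W$ is smooth on $[-1,1]$.

**Lemma 3.1:** *We have $b_p\ne0$ for every even $p\ge2$. On $[0,1]$, the function $\phi$ is positive and non-increasing, $\phi'(0)=0$, and $\phi''<0$.*

**Proof:** We use that $\operatorname{sech}^2$ is a Gaussian scale mixture [AM]. Indeed,
$$\operatorname{sech}^2x=\prod_{j\ge1}\Big(1+\frac{x^2}{\pi^2(j-\frac12)^2}\Big)^{-2},$$
and each factor is the Laplace transform of a Gamma law, evaluated at $x^2$. Hence $\operatorname{sech}^2(rx)=\mathbb Ee^{-sx^2/2}$ for a random $s\in(0,\infty)$. With $s'$ an independent copy of $s$,
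$$W(q)=r^4\,\mathbb E\big((1+s)(1+s')-ss'q^2\big)^{-1/2}.$$
So $W$ is a positive mixture of the functions $W_\tau(q)=(1-\tau q^2)^{-1/2}$, $0<\tau<1$. Its even Taylor coefficients $b_p^2/(p-2)!$ are therefore strictly positive. This gives every assertion except concavity.

We compute
$$\frac{(W_\tau')^2}{W_\tau}=\frac{\tau^2q^2}{(1-\tau q^2)^{5/2}}\le\frac12\,\frac{\tau(1+2\tau q^2)}{(1-\tau q^2)^{5/2}}=\frac12W_\tau''.$$
By Cauchy–Schwarz, the mixture satisfies $(W')^2\le\frac12WW''$. Thus
$$\phi''=\tfrac14W^{-5/2}\big(3(W')^2-2WW''\big)\le-\tfrac18W^{-3/2}W''<0 .\qquad ◊$$

We need one result from the theory of spherical spin glasses.

**Theorem 3.2** (Chen and Sen [CS, Theorem 1]; see also Jagannath and Tobasco [JT]): *Let $\mathsf c\neq0$ be an even polynomial with non-negative coefficients and $\mathsf c(0)=0$. Let $G$ be the centred Gaussian process on the unit sphere of $\mathbb R^M$ with covariance $\mathsf c(w\cdot w')$. Then*
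$$\lim_{M\to\infty}M^{-1/2}\,\mathbb E\sup G=\inf_{\omega}\ \frac12\int_0^1\Big(\mathsf c''\omega+\frac1\omega\Big)dq,$$
*where $\omega$ ranges over the continuous, positive, non-increasing, concave functions on $[0,1]$.*

In the notation of [CS], $\omega(q)=L-\int_0^q\alpha$.

Fix an even function $\vartheta\in C_c^\infty((-2,2))$ equal to $1$ on $[-1,1]$. For even $p\ge2$ and $1\le B\le\ln N$, define
$$v(x)=\mathrm{He}_{p-1}(x)\,\vartheta(x/B),\qquad \chi(x)=xv(x)-v'(x). \tag{3.1}$$
Then $\mathbb E\chi(g)=0$, $\chi=\mathrm{He}_p$ on $[-B,B]$, and $|v|+|\chi|\le CB^p$. The functions $\chi$, $\chi^2$, $v^2$ and $v(x_1)\tanh x_2$ satisfy (2.1), with $a$ independent of $B$.

The next proposition reads off the energies of a replica by differentiating the ground state energy. This device is used for spin glasses in [P, AuC].

**Proposition 3.3:** *If $B\to\infty$ with $B\le\ln N$, then w.o.p.*
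$$\frac1N\sum_{i=1}^N\chi(\xi_i\cdot u^1)=\varepsilon\,b_pJ_p+o(\varepsilon),\qquad J_p=\int_0^1(q^p)''\,\phi(q)\,dq .$$

**Proof:** Norms below are taken in the Gaussian $L^2$ space. Since $1-q^p\le p(1-q)$,
$$\mathbb E\big(G_f(w)-G_f(w')\big)^2\le\|f'\|_2^2\,|w-w'|^2.$$
The Sudakov–Fernique inequality gives $\mathbb E\sup G_f\le\sqrt M\|f'\|_2$. The processes $G_f$ can be realized so as to depend linearly on $f$. Consequently
$$\big|\mathbb E\sup G_f-\mathbb E\sup G_{\tilde f}\big|\le\sqrt M\,\|f'-\tilde f'\|_2 . \tag{3.2}$$

Let $f=\psi+s\,\mathrm{He}_p$, so that $c_f=c_\psi+(2sb_p+s^2p!)q^p$. Apply Theorem 3.2 to the Hermite truncations of $f$. Bound the infimum from below by the arithmetic–geometric mean inequality. Bound it from above by taking $\omega=\phi$, which is admissible by Lemma 3.1. Then remove the truncation, using (3.2) and $c_f''(1)<\infty$. With $\mathcal E=\int_0^1\sqrt W$, we obtain
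$$\liminf M^{-1/2}\,\mathbb E\sup G_\psi\ge\mathcal E,$$
$$\limsup M^{-1/2}\,\mathbb E\sup G_{\psi+s\mathrm{He}_p}\le\mathcal E+\big(sb_p+\tfrac12s^2p!\big)J_p .$$
By (3.2), the second bound also holds with $\chi$ in place of $\mathrm{He}_p$.

Lemmata 2.1 and 2.2(iii) now give, for each fixed $s$, w.o.p.
$$s\,\Xi_\chi(u^1)=\Xi_{\psi+s\chi}(u^1)-\Xi_\psi(u^1)\le\varepsilon\big(sb_p+\tfrac12s^2p!\big)J_p+o(\varepsilon).$$
Take $s$ small and of either sign. ◊

## 4. Replica identities

Fix $n\ge1$. For a function $h$ on $\mathbb R^M$, which may depend on $z^1,\dots,z^n$, write
$$Th=\sum_{l=1}^nh(z^l)-n\,h(z^{n+1}).$$
A *test polynomial* $h(y)$ is a fixed linear combination of the constant $1$ and of products of an even number of the forms $\hat y\cdot u^1,\dots,\hat y\cdot u^n$. Let $\mathcal F_{N_0}$ be the $\sigma$-algebra generated by the $\xi_i^\mu$ with $i\le N_0$ and $\mu\in\mathbb N$.

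We prove two identities. The first is rough, but holds conditionally on an earlier volume. The second identifies the term of order $\varepsilon$.

**Proposition 4.1:** *Fix a test polynomial $h$ and $A>0$. Let $0\le N_0<N$, and put*
$$t=N-N_0,\qquad \eta=\varepsilon_N+\sqrt{(\ln N)/t}.$$
*For every $\mathcal A\in\mathcal F_{N_0}$ and every measurable $F=F(z^1,\dots,z^n)$ with $|F|\le1$,*
$$\big|\mathbb E\,1_{\mathcal A}\langle F\,Th\rangle\big|\le C\eta\,\mathbb E\,1_{\mathcal A}\langle|F|\rangle+CN^{-A},$$
*where $C$ does not depend on $N_0$, $\mathcal A$ or $F$.*

**Proposition 4.2:** *Fix $\delta_0>0$, $A>0$ and an even polynomial $\kappa$. Let $F=F(z^1,\dots,z^n)$ be measurable with $|F|\le 1$. Suppose that $F$ vanishes unless $|R_{1l}^2-R_{1l'}^2|\ge\delta_0$ for all $1\le l<l'\le n$. Then, with $h(y)=\kappa(u^1\cdot\hat y)$,*
$$\mathbb E\langle F\,Th\rangle=\varepsilon\,\mathbb E\langle F\rangle\int_0^1\kappa''\phi\,dq+o(\varepsilon)\,\mathbb E\langle|F|\rangle+O(N^{-A}).$$

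Both come from one integration by parts. Let $w$ be a unit vector depending measurably on $z^1,\dots,z^n$. Let $I\subset\{1,\dots,N\}$ have $t$ elements. With $v,\chi$ as in (3.1), put
$$h_p(y)=(w\cdot\hat y)^p,\qquad U_I=\frac1t\sum_{i\in I}\chi(\xi_i\cdot w),$$
$$e_I(y)=\frac{w\cdot y}{t}\sum_{i\in I}v(\xi_i\cdot w)\tanh(\xi_i\cdot y)-b_ph_p(y).$$

For fixed replicas and smooth $\Psi$, Gaussian integration by parts reads
$$\mathbb E[\chi(\xi_i\cdot w)\Psi]=\mathbb E[v(\xi_i\cdot w)\,w\cdot\nabla_{\xi_i}\Psi].$$
Take for $\Psi$ the product of $F$ and the $n$ normalized Gibbs densities. The $\xi_i$-gradient of the logarithm of the Gibbs density at $y$ is
$$y\tanh(\xi_i\cdot y)-\langle z\tanh(\xi_i\cdot z)\rangle.$$
Integrating over the replicas and averaging over $i\in I$, we get
$$b_p\,\mathbb E\langle F\,Th_p\rangle=\mathbb E\langle F\,(U_I-Te_I)\rangle-\frac1t\sum_{i\in I}\mathbb E\big\langle v(\xi_i\cdot w)\,w\cdot\nabla_{\xi_i}F\big\rangle . \tag{4.1}$$
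Here $F$ may also depend on the disorder, smoothly in $\xi_i$ for $i\in I$.

In our applications, all integrands are bounded by a power of $\ln N$ times a polynomial in the $|z^l|$. Every moment of $|z^l|$ under $\mathbb E\langle\cdot\rangle$ is bounded in $N$, because $|m_N|\le\|\xi\|/\sqrt N$. This justifies (4.1). By Cauchy–Schwarz, it also shows that an event of probability $O(N^{-2A-1})$ contributes $O(N^{-A})$.

For $\eta\le1$ we choose $B=1+\ln(1/\eta)$. Then
$$\|\chi-\mathrm{He}_p\|_2\le Ce^{-B^2/5}\le C\eta^2.$$
For deterministic $w$ and bounded $y$, another integration by parts gives
$$(w\cdot y)\,\mathbb E[v(\xi_1\cdot w)\tanh(\xi_1\cdot y)]=\mathbb E[\chi(\xi_1\cdot w)\ell(\xi_1\cdot y)]=b_p(|y|)h_p(y)+O(\eta^2).$$
We omit the subscript $I$ when $I=\{1,\dots,N\}$. With $f(x_1,x_2)=v(x_1)\tanh x_2$, we then have, uniformly in $w$ and bounded $y$,
$$e(y)=(w\cdot y)\,\Xi_f(w,y)+\big(b_p(|y|)-b_p\big)h_p(y)+O(\eta^2). \tag{4.2}$$
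Note that $b_p(\cdot)$ is Lipschitz.

**Proof of Proposition 4.1:** We may assume $\eta\le1$. By polarization, a product of $p$ linear forms is a fixed linear combination of $p$-th powers of their signed sums. After absorbing a bounded factor into $F$, it suffices to treat $h=h_p$.

Apply (4.1) to $1_{\mathcal A}F$, with $I=\{N_0+1,\dots,N\}$. The last term vanishes, and $b_p\neq0$. So it is enough to show that
$$|U_I|+\max_{l\le n+1}|e_I(z^l)|\le C\eta \tag{4.3}$$
outside an event of $\mathbb E\langle\cdot\rangle$-probability $O(N^{-2A-1})$. This statement no longer involves $\mathcal A$.

For the averages over all $N$ sites, (4.3) holds w.o.p. by (2.3), (4.2) and Lemma 2.2(i). Also by (2.3), the averages of $\chi(\xi_i\cdot w)^2$ and $v(\xi_i\cdot w)^2$ over all sites are at most $C$ w.o.p.

The joint law of $(\xi_1,\dots,\xi_N;z^1,\dots,z^{n+1})$ is invariant under permutations of the $\xi_i$, and $w$ depends only on the replicas. To estimate the probability of (4.3), we may therefore replace $I$ by an independent uniform subset of size $t$.

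Condition on the disorder and the replicas, and assume the preceding w.o.p. bounds. Each average in (4.3) is now a sample mean from a population bounded by $CB^p$, with mean square at most $C$. Bernstein's inequality holds for sampling without replacement, by [H, Theorem 4]. For $C_1\ge1$, the probability that the sample mean deviates from the population mean by more than $C_1\eta$ is thus at most
$$2\exp\Big(-\frac{c\,t\,C_1^2\eta^2}{1+C_1B^p\eta}\Big)\le2N^{-c'C_1}.$$
Here we used $t\eta^2\ge\ln N$ and $B^p\eta\le C$. Take $C_1$ large. ◊

The test polynomial $h(y)=\prod_{l\le n}(1-(\hat y\cdot u^l)^2)$ vanishes at $z^1,\dots,z^n$. For $0\le F\le1$, Proposition 4.1 therefore gives
$$\mathbb E\,1_{\mathcal A}\Big\langle F\prod_{l\le n}(1-R_{l,n+1}^2)\Big\rangle\le C\eta\,\mathbb E\,1_{\mathcal A}\langle F\rangle+CN^{-A}. \tag{4.4}$$
Take $F=V_n$ and iterate. Since also $D_k\le1$, and $\eta\le2\varepsilon$ when $N_0=0$, we obtain the following bounds.

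**Corollary 4.3:** *For $k\ge2$, $\mathcal A\in\mathcal F_{N_0}$ and $N_0<N$,*
$$\mathbb E\,1_{\mathcal A}D_k(N)\le C\min(1,\eta)^{k-1}\,\mathbb P[\mathcal A]+CN^{-A}.$$
*In particular, $\mathbb ED_k\le C\varepsilon^{k-1}$.*

**Proof of Proposition 4.2:** By linearity, let $\kappa(q)=q^p$ with $p\ge2$. Apply (4.1) with $w=u^1$ and $I=\{1,\dots,N\}$, so that $\varepsilon\le\eta\le2\varepsilon$. Proposition 3.3 evaluates $U$. It remains to prove that
$$\mathbb E\langle F\,Te\rangle=o(\varepsilon)\,\mathbb E\langle|F|\rangle+O(N^{-A}). \tag{4.5}$$
The error $e$ is itself of order $\varepsilon$, so a cancellation is needed. We interpolate $e$ at the first $n$ replicas by
$$\tilde e(y)=\sum_{l=1}^ne(z^l)\prod_{l'\le n,\ l'\ne l}\frac{(u^1\cdot\hat y)^2-R_{1l'}^2}{R_{1l}^2-R_{1l'}^2}.$$
The denominators are bounded away from zero where $F\neq0$. We treat $\tilde e$ and $e-\tilde e$ separately.

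First, $\mathbb E\langle F\,T\tilde e\rangle$ is a finite sum of terms $\mathbb E\langle\tilde F\,Th_{p'}\rangle$. Here $p'\ge2$ is even, and $\tilde F$ is $F\,e(z^l)$ times a bounded function of the replicas. Apply (4.1) to each such term, with $p'$ in place of $p$. W.o.p., $|\tilde F|\le C\varepsilon|F|$, and the factor multiplying it in the first term of (4.1) is $O(\varepsilon)$. Direct differentiation of $e$ gives, w.o.p.,
$$|w\cdot\nabla_{\xi_i}\tilde F|\le C|F|(\ln N)^{C}/N.$$
Therefore
$$|\mathbb E\langle F\,T\tilde e\rangle|\le C\big(\varepsilon^2+(\ln N)^C/N\big)\mathbb E\langle|F|\rangle+O(N^{-A}),$$
which is of the form required in (4.5).

Second, $T(e-\tilde e)=-n(e-\tilde e)(z^{n+1})$, which is $O(\varepsilon)$ w.o.p. Fix $\delta\in(0,1)$ and suppose that $\mathrm d(u^{n+1},u^l)\le\delta$ for some $l\le n$. The function $e$ is even. By (4.2), (2.3) and Lemma 2.2(i) and (ii), w.o.p.
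$$|e(z^{n+1})-e(z^l)|\le C\varepsilon\sqrt\delta,\qquad |\tilde e(z^{n+1})-e(z^l)|\le C\varepsilon\delta .$$
If there is no such $l$, then $\prod_{l\le n}(1-R_{l,n+1}^2)\ge(\delta^2/2)^n$. By (4.4), this case has $|F|$-weighted probability at most $C_\delta\,\varepsilon\,\mathbb E\langle|F|\rangle+O(N^{-A})$. Altogether,
$$|\mathbb E\langle F\,T(e-\tilde e)\rangle|\le\big(C\varepsilon\sqrt\delta+C_\delta\varepsilon^2\big)\mathbb E\langle|F|\rangle+O(N^{-A}).$$
As $\delta$ is arbitrary, (4.5) follows. ◊

**Proof of Theorem 3:** The assertion about $\varrho$ follows from Lemma 3.1 and the smoothness of $W$.

Let $\lambda_{N,n}$ be $\varepsilon^{-(n-1)}$ times the law of $(|R_{12}|,\dots,|R_{1n}|)$ under $\mathbb E\langle\cdot\rangle$. We show by induction that $\lambda_{N,n}$ converges vaguely on $\Delta_n$ to $\prod_{l=2}^n\varrho(q_l)\,dq_l/(n-1)!$. For $n=1$ there is nothing to prove.

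Let $F\in C_c(\Delta_n)$, let $P$ be a polynomial, and put $q_1=1$. Consider
$$\kappa(q)=P(q^2)\,\kappa_0(q),\qquad\kappa_0(q)=\prod_{l=1}^n(q^2-q_l^2)^2 .$$
Its coefficients are bounded continuous functions of $q_2,\dots,q_n$, and can be absorbed into $F$ in Proposition 4.2. We have $Th=-n\kappa(R_{1,n+1})$. Since $\kappa(1)=\kappa'(1)=\kappa'(0)=\phi'(0)=0$, two integrations by parts give $\int_0^1\kappa''\phi=-\int_0^1\kappa\varrho$. Taking $A$ large and using the induction hypothesis to bound $\mathbb E\langle|F|\rangle$, we get
$$\int F\,\kappa(q_{n+1})\,d\lambda_{N,n+1}=\frac1n\int F\Big(\int_0^1\kappa\varrho\,dq\Big)d\lambda_{N,n}+o(1).$$
For $F\ge0$, the choice $P=1$ shows that the measures $F\kappa_0(q_{n+1})\lambda_{N,n+1}$ have bounded mass. By Stone–Weierstrass and the induction hypothesis, they converge weakly to the corresponding multiple of the asserted limit. Every function in $C_c(\Delta_{n+1})$ is a continuous multiple of some such $F\kappa_0(q_{n+1})$. This completes the induction.

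Finally, by Lemma 2.2(i), the overlaps in the theorem equal $|R_{1l}|+O(\varepsilon)$ w.o.p. The function $F$ is uniformly continuous, and $\lambda_{N,k}$ is bounded on a compact neighbourhood of its support. The replacement therefore does not change the limit. ◊

Theorem 3 shows that $k$ replicas fall into different pairs with probability of order $\varepsilon^{k-1}$. We must still rule out that this is due only to pairs of very small weight.

**Lemma 4.4:** *For every $k\ge2$ there are $\delta_k,c>0$ such that $\mathbb P[D_k\ge\delta_k]\ge c\,\varepsilon^{k-1}$.*

**Proof:** Take a non-zero $F\in C_c(\Delta_k)$ with $0\le F\le1$, evaluated at $(|R_{12}|,\dots,|R_{1k}|)$. The preceding proof gives $\mathbb E\langle F\rangle\ge c\varepsilon^{k-1}$. Since
$$|R_{1l}^2-R_{1l'}^2|\le2\,\mathrm d(u^l,u^{l'}),$$
the vectors $u^1,\dots,u^k$ are at mutual $\mathrm d$-distance at least some $\delta>0$ on the support of $F$. In particular, $F\le CV_k$.

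Put $F_j=F\cdot V_j(u^{k+1},\dots,u^{k+j})$, so that $F_1=F$. For $1\le j<k$, apply Proposition 4.1 to $F_j$, with $N_0=0$, $n=k+j$ and
$$h(y)=\prod_{l=k+1}^{k+j}\big(1-(\hat y\cdot u^l)^2\big).$$
On the support of $F$, at least one of $u^1,\dots,u^k$ is at distance at least $\delta/2$ from all of the $j<k$ new replicas. Hence $\sum_{l\le n}h(z^l)\ge c$ there. As $F_{j+1}=F_jh(z^{n+1})$, we get
$$n\,\mathbb E\langle F_{j+1}\rangle\ge(c-C\varepsilon)\,\mathbb E\langle F_j\rangle-CN^{-A}.$$
Iterating,
$$c\,\varepsilon^{k-1}\le\mathbb E\langle F_k\rangle=\mathbb E\big[\langle F\rangle D_k\big]\le C\,\mathbb ED_k^2.$$
Now use $\mathbb P[D_k\ge\delta_k]\ge\mathbb ED_k^2-\delta_k\mathbb ED_k$ and Corollary 4.3, with $\delta_k$ small. ◊

**Proof of Theorem 2:** By Lemma 2.3, the upper bound follows from Corollary 4.3 and Markov's inequality, and the lower bound follows from Lemma 4.4. ◊

## 5. Volume dependence, exceptional volumes

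We now follow one realization of the patterns through all volumes.

**Proof of Theorem 1:** Since $K=\lfloor1+2/(1-\gamma)\rfloor$, we have $K(1-\gamma)/2>1$, and so $\sum_N\varepsilon_N^K<\infty$. Theorem 2 with $k=K+1$ and the Borel–Cantelli lemma give (i).

For (ii), fix $2\le k\le K$ and put
$$d=k-1,\qquad \alpha=d(1-\gamma)/2\le1.$$
Consider the events
$$\mathcal A_N=\{D_k(N)\ge\delta_k,\ D_{k+1}(N)\le\sqrt{\varepsilon_N}\}\in\mathcal F_N .$$
By Corollary 4.3, the second condition fails with probability $O(\varepsilon_N^{k-1/2})$. Together with Lemma 4.4, this shows that
$$cN^{-\alpha}\le\mathbb P[\mathcal A_N]\le CN^{-\alpha}\qquad(N\ge N_1).$$
By Lemma 2.3 and Borel–Cantelli, it suffices to prove that almost surely infinitely many $\mathcal A_N$ occur.

Since $1_{\mathcal A_{N+t}}\le D_k(N+t)/\delta_k$, Corollary 4.3 gives, for $t\ge0$,
$$\mathbb P[\mathcal A_N\cap\mathcal A_{N+t}]\le C\,\mathbb P[\mathcal A_N]\big((N+t)^{-\alpha}+\pi_{N,t}\big)+C(N+t)^{-3}, \tag{5.1}$$
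where
$$\pi_{N,t}=\min\Big\{1,\Big(\frac{\ln(N+t)}{t}\Big)^{d/2}\Big\},\qquad\pi_{N,0}=1 .$$

Introduce the weights $a_N=N^{\alpha-1}/\ln N$. We claim that
$$\sup_{N\ge N_1}\ \sum_{t\ge0}a_{N+t}\,\pi_{N,t}<\infty . \tag{5.2}$$

Suppose first that $\alpha<1$, and let $d'=\min(d,2)$. Then $\alpha<d'/2$, and the summand is at most $C(1+t)^{\alpha-1-d'/2}$, which is summable.

Suppose next that $\alpha=1$. Then $d=2/(1-\gamma)>2$, so $d\ge3$. The terms with $t\le N$ contribute at most
$$\frac{C}{\ln N}\sum_{t\ge0}\min\Big\{1,\Big(\frac{\ln N}t\Big)^{3/2}\Big\}\le C.$$
The remaining terms contribute at most $C\sum_{t>N}t^{-3/2}\sqrt{\ln t}\le C$. This proves (5.2).

Now let $X_n=\sum_{N=N_1}^na_N1_{\mathcal A_N}$. Its mean is of order $\sum_{N_1\le N\le n}1/(N\ln N)$, and so tends to infinity. By (5.1) and (5.2),
$$\mathbb EX_n^2\le C(\mathbb EX_n)^2+C\,\mathbb EX_n+C.$$
The Paley–Zygmund inequality gives $\mathbb P[X_n\ge\frac12\mathbb EX_n]\ge c$ for large $n$. Hence infinitely many $\mathcal A_N$ occur with positive probability.

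The sequences $(\xi_i^\mu)_{\mu\in\mathbb N}$, $i\in\mathbb N$, are i.i.d., and $\mathcal A_N$ is invariant under permutations of the first $N$ of them. The event that infinitely many $\mathcal A_N$ occur is therefore invariant under all finite permutations. By the Hewitt–Savage law, it has probability one. ◊

**Remark:** The volumes in Theorem 1(ii) are sparse. By Theorem 2, for small $\delta$ and $2\le k\le K$, the expected number of $N\le n$ with $\operatorname{dist}(\mathcal Q_N,\mathcal M_{k-1})>\delta$ is of order $n^{1-\alpha}$ if $\alpha<1$, and of order $\ln n$ if $\alpha=1$. Since $\sum_N\varepsilon_N/N<\infty$, Kronecker's lemma shows that these volumes almost surely have density zero. Empirical averages over volumes, such as the empirical metastate, therefore give them vanishing weight.
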